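# When noisy observations of a stochastic kinetic model attain the complete-data posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the posterior distribution of the rate parameters of a stochastic kinetic model (SKM), given $N$ observations with noise variance $\sigma^2$ over a fixed time interval. Monte Carlo approximations of this distribution have been assessed against the "optimal" posterior, which is conditioned on every reaction. We determine when that benchmark can be attained as the volume $V$ of the system grows. The analysis concerns the exact jump process, allows unobserved species and lets $N\to\infty$ at any rate. The posterior is asymptotically Gaussian. It merges with the optimal posterior if, and only if, either the observed jumps of the reactions are linearly independent, or they are distinct and nonzero and $N\gg V(1+\sigma^2)$. For $N\ll V(1+\sigma^2)$ it stays on a plateau where neither more observations nor less noise improve it.

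Two examples illustrate the result. In a fully observed epidemic model the optimal posterior is attained however slowly $N$ grows. In the predator-prey model the plateau loses information in exactly one direction, and we compute the loss in closed form.

## 1 Introduction

Estimating the rates of a reaction network from noisy population counts is a standard problem in systems biology and epidemiology. If every reaction is recorded, Gamma priors are conjugate and the posterior is explicit. With discrete-time data the likelihood is intractable and Monte Carlo methods are needed [1].

Koblents and Míguez [10] applied a population Monte Carlo (PMC) scheme with clipped weights to a predator-prey model, and compared its output with the complete-data, or optimal, posterior. Their best normalized error was 5.7 times the optimal one, and they described the latter as unreachable. They also argued that many observations sharpen the posterior and thereby cause weight degeneracy. Together, these remarks raise a question. Does the posterior of an SKM keep sharpening as observations are added, and how many are needed to reach the optimal posterior? Without an answer, one cannot tell how much of the gap is due to the sampler.

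Most work on the information in such data replaces the jump process by an approximation. The linear noise approximation is used for Fisher information in [11] and for inference from partial, noisy data in [6]. Guy, Larédo and Vergu [8] study estimators based on small-noise diffusions, whose information matrix is classical [12]. For the jump process itself, the information has been computed numerically [13]. Gaussian approximations are also known to miss some of the mutual information carried by individual reactions [9, 17].

The closest exact result that we know is due to Duval and Hoffmann [5] (see also [4]). They prove local asymptotic normality at microscopic, intermediate and macroscopic sampling scales for a symmetric $\pm1$ compound Poisson process with constant intensity, observed without noise. Measurement noise has been analyzed for diffusions in [7, 18].

In this paper we treat general networks, with state-dependent rates, noise and unobserved species, at every diverging sampling frequency. The answer depends on the single quantity
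$$\lambda=\frac{TV(1+\sigma^2)}{N},$$
where $T$ is the length of the experiment. When $\lambda\to\infty$, the data reveal only net population changes, and sets of reactions whose effects cancel are hidden. These sets become fully visible only when $\lambda\to0$. The plateau is therefore long. It covers $1\ll N\ll V$ for fixed noise, and $1\ll N\ll V^2$ if $\sigma^2$ is proportional to the population size. For predator-prey dynamics, the ratio between the error on the plateau and the optimal error can be arbitrarily large.

The proof uses the reference probability method [2], with independent Poisson processes that follow the deterministic fluxes. This reduces the problem to a conditional central limit theorem, in the spirit of Le Cam and Yang [15]. In the critical range $\lambda\asymp1$ we exchange pieces of two posterior trajectories. That device comes from disagreement percolation [19], and related ideas appear in filter stability [21].

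Section 2 collects notation and Section 3 states the problem. Section 4 introduces the information matrices and Section 5 contains the results. Sections 6 and 7 give the examples, and Section 8 concludes. Most proofs are in the appendices.

## 2 Notation

- Vectors are columns, $|\cdot|$ is the Euclidean norm and $I$ is the identity matrix.
- $H^+$ is the pseudoinverse of $H$. Inequalities between symmetric matrices refer to the semidefinite order.
- Time integrals without limits are over $[0,T]$. All functions of time are measurable, and relations between them hold almost everywhere.
- $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and $\Rightarrow$ denotes convergence in law.
- Limits are taken along a sequence $V\to\infty$. Positive constants $c,c'$ do not depend on $V$ and may change from line to line.
- Two sequences of posteriors *merge* if their total variation distance tends to zero in probability under the true parameter.

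## 3 Problem Statement

Consider $J$ species and $K$ reactions, with stoichiometric matrix $S\in\mathbb Z^{J\times K}$. Let $r_k(t)$ count the reactions of type $k$ up to time $t$, so that the populations are $x(t)=x(0)+Sr(t)$. The initial state $x(0)=Vz_0+O(1)$ is known. Under $\mathbb P_\theta$, reaction $k$ has intensity
$$V\theta_k\,g_k(x(t-)/V)+O(1).$$
The remainder accommodates mass-action corrections and is locally bounded in $(\theta,x/V)$, uniformly in $V$. We assume that the process does not explode.

The observations are
$$y_n=Cx(n\Delta)+\sigma\nu_n,\qquad n=1,\dots,N,\qquad \Delta=T/N .$$
Here $C$ is a fixed integer matrix and the $\nu_n$ are independent standard Gaussian vectors. Both $N$ and the known value $\sigma\ge0$ may depend on $V$. Thus $\lambda=V\Delta(1+\sigma^2)$. The case $C=I$ is the one simulated in [10].

Let $\theta^*$ be the true parameter. We compare $p(\theta|y)$ with the optimal posterior $p(\theta|r)$. For an exact sampler, the error figure of [10] is
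$$\mathrm{NMSE}=\frac1K\sum_{k=1}^K\int\Big(\frac{\theta_k-\theta_k^*}{\theta_k^*}\Big)^2p(\theta|y)\,d\theta .$$
Accordingly, for $h\in\mathbb R^K$ we write $\theta_h$ for the vector with entries $\theta^*_k(1+h_k/\sqrt V)$.

## 4 Stochastic kinetic models in a large volume

### 4.1 The deterministic limit

Let $z_\theta$ solve $\dot z=S\,\mathrm{diag}(\theta)\,g(z)$ with initial value $z_0$, and put $z=z_{\theta^*}$. Define the fluxes $a_k(t)=\theta_k^*g_k(z(t))$, which we take to be positive, and let $D(t)=\mathrm{diag}(a(t))$. Let $F(t)$ be the $K\times K$ matrix whose $k$-th row is $\nabla\log g_k(z(t))^\top S$.

### 4.2 Information matrices

The columns $b_1,\dots,b_K$ of $A=CS\neq0$ are the *observed jumps*. Let $G$ have one row for each distinct nonzero observed jump $b$, with entries $G_{bk}=1\{b_k=b\}$. Then $Ar(t)$ is the net observed change, while $Gr(t)$ counts each kind of observed jump.

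For a matrix $H$ with $K$ columns, set
$$Q_H=DH^\top(HDH^\top)^+HD .$$
Then $Q_A\le Q_G\le D$, and $Q_H=D$ if and only if $H$ has rank $K$. Every bounded $\phi:[0,T]\to\mathbb R^K$ splits as
$$\phi=H^\top\beta+D^{-1}u,\qquad u(t)\in\ker H,\qquad H^\top\beta=D^{-1}Q_H\phi,\tag{1}$$
with $\beta$ and $u$ bounded. The two terms are orthogonal for the inner product defined by $D$.

Given a symmetric matrix function $Q$ with $0\le Q\le D$, define
$$\mathcal I[Q]=\int(I+FR)^\top Q\,(I+FR)\,dt,\tag{2}$$
where $\Sigma(0)=R(0)=0$ and
$$\begin{aligned}\dot\Sigma&=DF\Sigma+\Sigma F^\top D+D-(I+\Sigma F^\top)Q(I+F\Sigma),\\ \dot R&=\big(D-(I+\Sigma F^\top)Q\big)(I+FR).\end{aligned}\tag{3}$$
These are the covariance and sensitivity equations of a Kalman–Bucy filter. For $Q=D$ their solution is zero, so $\mathcal I[D]=\int D\,dt$. This is the complete-data information per unit volume.

## 5 Convergence of the posterior distribution

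### 5.1 Notation and basic assumptions

**A1.** The point $\theta^*$ is interior to a compact set $\Theta\subset(0,\infty)^K$. For $\theta\in\Theta$, the solution $z_\theta$ exists on $[0,T]$ and stays in an open set where $g$ is $C^2$. All fluxes $a_k$ are positive on $[0,T]$.

**A2.** $N\to\infty$ and $\sigma^2=o(NV)$.

**A3.** The prior has a bounded density on $\Theta$ that is continuous and positive at $\theta^*$. Moreover, $\sup_t|C(z_\theta(t)-z(t))|\ge c|\theta-\theta^*|$ on $\Theta$.

Assumptions A1 and A2 hold throughout, while A3 is needed only for posteriors.

If $C=I$, the inequality in A3 holds whenever $\int Q_S\,dt$ is nonsingular. Indeed, put $v_k=\theta_k/\theta_k^*-1$. Subtracting the two differential equations gives
$$\sup_t\Big|\int_0^tSDv\,ds\Big|\le c\sup_t|z_\theta-z|,$$
and nonsingularity makes the left side a norm in $v$.

Let $\mathbb P_\circ$ be the *reference law* under which the $r_k$ are independent Poisson processes with deterministic intensities $Va_k(t)$. The observation equation is unchanged. In the lemmas and their proofs, expectations refer to $\mathbb P_\circ$. Define
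$$W_V(t)=V^{-1/2}\Big(r(t)-V\!\int_0^t\! a\,ds\Big),\qquad W_V(\phi)=\int\phi^\top dW_V,\qquad U_V=E[W_V|y].$$
We have the isometry $\|W_V(\phi)\|_2^2=\int\phi^\top D\phi\,dt$. Hence it suffices to check the limits below for a set of functions $\phi$ that is dense in $L^2$.

We say that the observations have *profile* $Q$, where $0\le Q\le D$, if the following hold for every bounded $\phi$:

- $U_V(\phi)\Rightarrow\mathcal N\big(0,\int\phi^\top Q\phi\,dt\big)$, with convergence of the variances;
- $E\big[e^{i(W_V(\phi)-U_V(\phi))}\,\big|\,y\big]\to\exp\big(-\tfrac12\int\phi^\top(D-Q)\phi\,dt\big)$ in probability.

Thus $Q$ is the part of the reaction noise that the data reveal.

Finally, take a partition $0=\tau_0<\dots<\tau_p=T$ at multiples of $\Delta$, and let
$$\mathcal G=\sigma\big(y,Cx(\tau_1),\dots,Cx(\tau_p)\big).$$
The *data of block $j$* are the increment of $Ar$ over $(\tau_{j-1},\tau_j]$ and the recentred observations $y_n-Cx(\tau_{j-1})$ in that interval. They generate a $\sigma$-field $\mathcal G_j$, and $\mathcal G=\bigvee_j\mathcal G_j$. These data depend only on the reactions and noises of block $j$. Under $\mathbb P_\circ$ the blocks are therefore independent, both unconditionally and given $\mathcal G$.

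A sequence of partitions is *admissible* if its mesh tends to zero and $\|E[W_V(\phi)|\mathcal G]-U_V(\phi)\|_2\to0$ for every bounded $\phi$.

### 5.2 Asymptotic convergence

Let $L_V(h)=d\mathbb P_{\theta_h}/d\mathbb P_\circ$. The likelihood of $y$ relative to the reference law is $E[L_V(h)|y]$. We study it in two steps. First we show that $L_V(h)$ depends only on macroscopic features of $W_V$, and then we find their conditional law.

Let $W$ be a continuous Gaussian martingale with $W(0)=0$ and covariance rate $D$, and set
$$L(h)=\exp\Big(\int(h+FW)^\top dW-\frac12\int(h+FW)^\top D(h+FW)\,dt\Big).\tag{4}$$

**Lemma 1.** *For each $h$, the variables $L_V(h)$ are uniformly integrable. For every $\epsilon>0$ there is a bounded Lipschitz function $f$ of the values of a path at finitely many times such that*
$$E|L(h)-f(W)|\le\epsilon,\qquad\limsup E|L_V(h)-f(W_V)|\le\epsilon .$$

**Proof:** See Appendix A.

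The next lemma confines the possible profiles and gives a criterion for their existence.

**Lemma 2.** *(a) For bounded $\beta$, $\|W_V(A^\top\beta)-U_V(A^\top\beta)\|_2\to0$. For bounded $u$ with values in $\ker G$ and any partition, $E[W_V(D^{-1}u)|\mathcal G]=0$. Every profile satisfies $Q_A\le Q\le Q_G$.*

*(b) If admissible partitions exist, every subsequence has a further subsequence with a profile.*

Both bounds in (a) are attained.

**Lemma 3.** *If $\lambda\to\infty$, the profile is $Q=Q_A$. If $\lambda\to0$, it is $Q=Q_G$. In both cases*
$$\|U_V(\phi)-W_V(D^{-1}Q\phi)\|_2\to0\quad\text{for every bounded }\phi.\tag{5}$$

To describe the transition, let $\rho$ be a vector of independent Poisson processes with constant rates $a$. For a sampling period $d>0$, put
$$\mathcal Q_n(a)=\frac1{nd}\,\mathrm{Cov}\Big(E\big[\rho(nd)\,\big|\,A\rho(nd),\ (A\rho(id)+\sigma\nu_i)_{i\le n}\big]\Big).$$
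This is the Fisher information per unit time about $\log a$ in the displayed data.

**Lemma 4.** *Assume that $\lambda\to\lambda_0\in(0,\infty)$.*

*(a) Every partition with $p$ blocks satisfies*
$$\|E[W_V(\phi)|\mathcal G]-U_V(\phi)\|_2^2\le c\,\|\phi\|_\infty^2\,p/V .$$
*In particular, admissible partitions exist.*

*(b) If $\operatorname{rank}A<\operatorname{rank}G$, no profile coincides with $Q_A$, or with $Q_G$, on a time interval of positive length.*

*(c) If $\sigma$ is fixed and $V\Delta\to d$, the profile is $Q(t)=\lim_n\mathcal Q_n(a(t))$.*

**Proof of Lemmas 2–4:** See Appendices B, C and D.

Combining the lemmas yields local asymptotic normality of the exact model at every sampling frequency.

**Theorem 1.** *Every subsequence has a further subsequence with a profile. If the profile is $Q$, there are statistics $\zeta_V\Rightarrow\mathcal N(0,\mathcal I[Q])$ under $\mathbb P_{\theta^*}$ such that, for each $h$,*
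$$\log\frac{p(y|\theta_h)}{p(y|\theta^*)}=h^\top\zeta_V-\frac12h^\top\mathcal I[Q]h+o_P(1).$$
*If $C=I$, then $\mathcal I[Q]=\int Q\,dt$. For any $C$, the equality $\mathcal I[Q]=\mathcal I[D]$ forces $Q=D$ on some interval $(T-\delta,T)$.*

**Proof:** See Appendix E.

**Theorem 2.** *Assume A3 and let the profile be $Q$. Then $\mathcal I=\mathcal I[Q]$ is nonsingular, and the posterior density of $h$ satisfies*
$$\int_{\mathbb R^K}(1+|h|^2)\,\big|p(h|y)-\mathcal N(h;\mathcal I^{-1}\zeta_V,\mathcal I^{-1})\big|\,dh\to0$$
*in $\mathbb P_{\theta^*}$-probability. Consequently*
$$V\cdot\mathrm{NMSE}\Rightarrow K^{-1}\big(\operatorname{tr}\mathcal I^{-1}+|Z|^2\big),\qquad Z\sim\mathcal N(0,\mathcal I^{-1}).$$

**Proof:** See Appendix F.

The mean of this limit, $2K^{-1}\operatorname{tr}\mathcal I^{-1}$, will be called the *asymptotic error*. Both proofs also apply to the data $(y,r)$, for which $U_V=W_V$ and $Q=D$. They therefore cover the optimal posterior. We can now answer the question of the introduction.

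**Theorem 3.** *Assume A3. The posteriors $p(\theta|y)$ and $p(\theta|r)$ merge if, and only if, at least one of the following holds:*

1. *the observed jumps $b_1,\dots,b_K$ are linearly independent;*
2. *the observed jumps are distinct and nonzero, and $V(1+\sigma^2)/N\to0$.*

*If $V(1+\sigma^2)/N\to\infty$, the information is $\mathcal I[Q_A]$. Any two observation schemes in this range, applied to the same trajectory with the same $C$, give posteriors that merge.*

**Proof:** Suppose that two schemes satisfy (5) with the same $Q$. The approximation (8) in Appendix E then holds for both with the same Lipschitz function. Hence their likelihoods relative to $\mathbb P_\circ$ differ by $o(1)$ in $L^1$. The limits are positive, so the two statistics $\zeta_V$ differ by $o_P(1)$ under $\mathbb P_\circ$. The same is true under $\mathbb P_{\theta^*}$, because $L_V(0)$ is uniformly integrable. By Theorem 2 the posteriors merge.

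Together with Lemma 3, this proves the assertions about $\lambda\to\infty$. It also proves sufficiency, since (5) holds with $Q=D$ under condition 1 by Lemma 2(a), and under condition 2 by Lemma 3.

Now suppose that both conditions fail. Then either $\operatorname{rank}G<K$, or $\operatorname{rank}A<\operatorname{rank}G=K$ and $\lambda\to\lambda_0\in(0,\infty]$ along a subsequence. Pass to a further subsequence with a profile $Q$. By Lemma 2(a), 3 or 4(b), there is no interval on which $Q=D$. Theorem 1 gives $\mathcal I[Q]\ne\mathcal I[D]$. The two Gaussian approximations then have different fixed covariances, so their distance is bounded away from zero. $\square$

These results bear on PMC in two ways. By Theorem 2, a Gaussian proposal with the posterior mean and covariance, which is what the scheme of [10] seeks, is asymptotically exact in total variation. By Theorem 3, the posterior does not sharpen with $N$ on the plateau. There, if $\sigma^2=O(V)$, the likelihood may be evaluated on any equispaced subset of the observations whose size diverges, without changing the limit.

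## 6 Example 1: an epidemic model

Consider infection, $x_1+x_2\to2x_2$, and removal, $x_2\to\emptyset$, with $g(z)=(z_1z_2,z_2)^\top$ and positive initial densities.

If both species are observed, the jumps $(-1,1)^\top$ and $(0,-1)^\top$ are independent. Then $Q_S=D$, and the inequality in A3 holds. The optimal posterior is attained for every sequence $N\to\infty$ allowed by A2.

If only $x_2$ is observed, the jumps are $+1$ and $-1$. They are distinct and nonzero, but dependent. Under A3, the optimal posterior is attained exactly when $N\gg V(1+\sigma^2)$.

## 7 Example 2: the predator-prey model

The model of [10] has $C=I$,
$$S=\begin{pmatrix}1&-1&0\\0&1&-1\end{pmatrix},\qquad g(z)=(z_1,\ z_1z_2,\ z_2)^\top .$$
Its second rate constant corresponds to our $\theta_2/V$, which does not affect relative errors. The kernel of $S$ is spanned by $\mathbf 1=(1,1,1)^\top$: one reaction of each type leaves both populations unchanged. Hence $D-Q_S=\mathbf 1\mathbf 1^\top/(\mathbf 1^\top D^{-1}\mathbf 1)$, and the information on the plateau is
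$$\mathcal I[Q_S]=\mathrm{diag}(\bar n_1,\bar n_2,\bar n_3)-\bar n_0\mathbf 1\mathbf 1^\top,\qquad \bar n_k=\int a_k\,dt,\quad \bar n_0=\int\frac{dt}{a_1^{-1}+a_2^{-1}+a_3^{-1}}.$$

A null vector $h$ must satisfy $h_1a_1=h_2a_2=h_3a_3$ at all times. If $h\ne0$, this forces $z$ to be constant. The inequality in A3 therefore holds for every positive $z_0$ other than the equilibrium. By Theorem 3, the optimal posterior is attained if and only if $N\gg V(1+\sigma^2)$.

Suppose that $T$ is a whole number of periods. Then $\bar n_1=\bar n_2=\bar n_3=\bar n$, and the eigenvalues of $\mathcal I[Q_S]$ are $\bar n$, $\bar n$ and $\kappa\bar n$, where
$$\kappa=1-\frac{\int\text{harmonic mean}(a_1,a_2,a_3)\,dt}{\int\text{arithmetic mean}(a_1,a_2,a_3)\,dt}\in(0,1).$$
The last eigenvector is $\mathbf 1$. On the plateau, ratios of rates are thus learned as accurately as from complete data, while their common scale is learned with efficiency $\kappa$. The asymptotic error exceeds the optimal one by the factor
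$$\frac{2+\kappa^{-1}}{3}.\tag{6}$$

This factor is unbounded. Put $\xi_1=\log(\theta^*_2z_1/\theta^*_3)$ and $\xi_2=\log(\theta^*_2z_2/\theta^*_1)$. The quantity
$$\mathcal E=\theta^*_3(e^{\xi_1}-1-\xi_1)+\theta^*_1(e^{\xi_2}-1-\xi_2)$$
is conserved, and $a\propto(e^{\xi_1},e^{\xi_1+\xi_2},e^{\xi_2})$. The relative gap between the two means is $\frac29(\xi_1^2-\xi_1\xi_2+\xi_2^2)+O(|\xi|^3)$. On the linearized orbit, $\xi_1^2$, $\xi_2^2$ and $\xi_1\xi_2$ have averages $\mathcal E/\theta_3^*$, $\mathcal E/\theta_1^*$ and $0$. Therefore
$$\kappa=\frac{2\mathcal E}9\Big(\frac1{\theta_1^*}+\frac1{\theta_3^*}\Big)+o(\mathcal E)\qquad\text{as }\mathcal E\to0 .$$

The parameters of [10] give $\mathcal E\approx0.20$. The leading term then gives $\kappa\approx0.23$ and a factor (6) of about 2. This figure is only indicative, since that experiment has moderate populations and a fairly large orbit.

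## 8 Conclusion

We have characterized when discrete, noisy observations of an SKM attain the complete-data posterior. If the observed jumps are independent, any diverging number of observations suffices. If they are distinct and nonzero but dependent, the information stays at $\mathcal I[Q_A]$ until $N$ is of order $V(1+\sigma^2)$, and reaches the complete-data value only beyond that order. In the lower range, $\mathcal I[Q_A]$ gives the benchmark that an exact sampler attains.

The results are asymptotic and assume a compactly supported prior, a known initial state and positive fluxes. They do not cover trajectories near extinction. The posterior statements also exclude a predator-prey system started at equilibrium, where the plateau information is singular.

## Appendix A: Proof of Lemma 1

The reference intensities are positive and there is no explosion, so $\mathbb P_{\theta_h}\ll\mathbb P_\circ$ and $EL_V(h)=1$. Write the true intensities as $Va_k(1+V^{-1/2}\eta_k)$. The likelihood formula for counting processes [2] gives
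$$\log L_V(h)=\sum_k\int\log(1+V^{-1/2}\eta_k)\,dr_k-V^{1/2}\int\eta^\top a\,dt .$$

Stop when $|W_V|$ first exceeds $B$. By Doob's inequality this happens with probability at most $c/B^2$. Until then, $x/V=z+V^{-1/2}SW_V+O(V^{-1})$, and Taylor's formula gives
$$\eta(t)=h+F(t)W_V(t-)+O(V^{-1/2}).$$
Expand the logarithm to second order. The cubic remainder is $O_P(V^{-1/2})$, and so is $V^{-1}\int\eta_k^2\,dr_k-\int\eta_k^2a_k\,dt$. Since $B$ is arbitrary, $\log L_V(h)$ equals the exponent in (4), evaluated at $W_V$ with left limits in the integrand, plus $o_P(1)$.

We have $E|W_V(t)-W_V(s)|^2\le c|t-s|$. By the Itô isometry, both integrals are approximated in probability, uniformly in $V$, by Riemann sums on a fixed grid. The same holds for $W$. The finite-dimensional laws of $W_V$ converge to those of $W$, so $L_V(h)\Rightarrow L(h)$ jointly with them.

Girsanov's theorem for a linear drift gives $EL(h)=1$. Nonnegative variables that converge in law together with their means are uniformly integrable. Finally, choose $f$ by density in $L^1(\sigma(W))$. Joint convergence and uniform integrability give $E|L_V(h)-f(W_V)|\to E|L(h)-f(W)|$. $\square$

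## Appendix B: Proof of Lemma 2

**(a)** Note that
$$V^{-1/2}(y_n-Ey_n)=AW_V(n\Delta)+V^{-1/2}\sigma\nu_n .$$
For $t<T$, the average over $n\Delta\in[t,t+\delta]$ estimates $AW_V(t)$ with mean square error at most $c\delta+c\sigma^2/(NV\delta)$. Let $V\to\infty$ and then $\delta\to0$. This proves the first claim for a dense set of step functions $\beta$.

Next, condition on the whole path $Gr$ and on the noises, which together determine $\mathcal G$. A jump $b$ at time $t$ has type $k$ with probability $a_k(t)/\sum_{l:b_l=b}a_l(t)$. Since $\sum_{k:b_k=b}u_k(t)=0$, these jumps contribute zero conditional mean to $W_V(D^{-1}u)$, and their compensators cancel as well. Reactions with $b_k=0$ are independent of the conditioning. This proves the second claim.

Now use (1). With $H=A$ we obtain $\limsup\|W_V(\phi)-U_V(\phi)\|_2^2\le\int\phi^\top(D-Q_A)\phi\,dt$. With $H=G$ we obtain $\|U_V(\phi)\|_2^2\le\int\phi^\top Q_G\phi\,dt$. These are the bounds on $Q$.

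**(b)** Let $w_j$ be the increment of $W_V$ on block $j$, whose length is $\delta_j$. Define $Q^V=\delta_j^{-1}\mathrm{Cov}(E[w_j|\mathcal G_j])$ on that block. This matrix lies between zero and the block average of $D$. Along a subsequence it converges weakly-$*$ to some $Q$ with $0\le Q\le D$.

For continuous $\phi$, we may replace $W_V(\phi)$ by $\sum_j\phi(\tau_j)^\top w_j$. Poisson moments give
$$\sum_jE|w_j|^4\le c\sum_j(\delta_j^2+\delta_j/V)\to0.\tag{7}$$
By Lyapunov's theorem, the independent sum $\sum_j\phi(\tau_j)^\top E[w_j|\mathcal G_j]$ is asymptotically normal, and its variance tends to $\int\phi^\top Q\phi\,dt$.

Given $\mathcal G$, the residuals $\phi(\tau_j)^\top(w_j-E[w_j|\mathcal G_j])$ are independent and centred. Their conditional variances are independent random variables. By (7), the sum of these variances tends in probability to $\int\phi^\top(D-Q)\phi\,dt$, and the sum of the conditional fourth moments tends to zero.

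Lyapunov's theorem, applied conditionally, gives the required limit of the characteristic function given $\mathcal G$, and hence given $y$. Admissibility lets us replace $E[W_V(\phi)|\mathcal G]$ by $U_V(\phi)$ in both limits. $\square$

## Appendix C: Proof of Lemma 3

We use blocks of equal length tending to zero. A shorter final block has vanishing variance and is ignored.

**The case $\lambda\to\infty$.** Take blocks of $n_0=\lceil\lambda^{1/4}/(V\Delta)\rceil$ sampling intervals, and put $\ell=Vn_0\Delta$. Then $\ell\to\infty$. The mesh tends to zero because $\lambda=o(V^2)$.

The counts $\rho_k$ in one block are independent Poisson variables with means $\mu_k\asymp\ell$. Fix $u\in\ker A\cap\mathbb Z^K$ and let
$$\xi=\sqrt\ell\,\sum_ku_k\frac{\rho_k-\mu_k}{\mu_k},\qquad\text{so that }E\xi^4\le c .$$
We show that $\xi$ cannot be predicted from the block data.

Let $P$ be the probability mass function of $\rho$ on $\mathbb Z^K$. Let $T_k$ be the shift $T_kP(\rho)=P(\rho-e_k)$, where $e_k$ is the $k$-th unit vector. Then
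$$(T_k-1)P=\frac{\rho_k-\mu_k}{\mu_k}P,\qquad(T_k-1)^2P=\frac{(\rho_k-\mu_k)^2-\rho_k}{\mu_k^2}P .$$
Together with independence, this shows that $(T_k-1)(T_l-1)P$ has total variation at most $c/\ell$ for all $k,l$.

The Laurent polynomial $\prod_kT_k^{u_k}-1-\sum_ku_k(T_k-1)$ vanishes to second order at $(1,\dots,1)$. It is therefore a fixed finite combination of shifts of the operators $(T_k-1)(T_l-1)$. Also, since $Au=0$, the signed measure $(\prod_kT_k^{u_k}-1)P$ annihilates every bounded function of $A\rho$. Hence
$$|E[\xi\,\psi(A\rho)]|\le c\,\ell^{-1/2}\qquad\text{whenever }|\psi|\le1 .$$

If $n_0=1$, the block data amount to $A\rho$ and an independent noise. If $n_0>1$, then $V\Delta<\lambda^{1/4}$, so $\ell\le2\lambda^{1/4}$ and eventually $V\Delta\sigma^2\ge\lambda/2$. In this case compare the joint law of the path and the recentred observations with the law in which the latter are pure noise. The relative entropy is at most
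$$c\,n_0\ell^2/\sigma^2=c\,\ell^3/(V\Delta\sigma^2)\le c\lambda^{-1/4}.$$
By the Pinsker and Cauchy–Schwarz inequalities, this replacement changes $E[\xi\psi]$ by $o(1)$, uniformly over functions $\psi$ of the block data with $|\psi|\le1$.

In both cases $E[\xi|\mathcal G_j]\to0$ in $L^1$, uniformly over blocks. The fourth moment bound upgrades this to $L^2$.

For a continuous scalar function $f$,
$$W_V(fD^{-1}u)=\sqrt{n_0\Delta}\,\sum_jf(\tau_j)\xi_j+o(1)\quad\text{in }L^2 .$$
Independence of the blocks gives $\|E[W_V(fD^{-1}u)|\mathcal G]\|_2\to0$. Integer vectors span $\ker A$. By (1) and Lemma 2(a), both $E[W_V(\phi)|\mathcal G]$ and $U_V(\phi)$ therefore equal $W_V(D^{-1}Q_A\phi)+o(1)$ in $L^2$. This proves (5) and admissibility. Lemma 2(b) supplies subsequential profiles, and (5) identifies each of them as $Q_A$.

**The case $\lambda\to0$.** Put $\epsilon=\lambda^{1/4}$, $n_0=\lceil\epsilon/(V\Delta)\rceil$ and $n_1=\lceil\epsilon^2/(V\Delta)\rceil$. Since $V\Delta\le\epsilon^4$, we have $Vn_0\Delta\sim\epsilon$ and $Vn_1\Delta\sim\epsilon^2$.

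In each block of $n_0$ intervals, subtract the average of the first $n_1$ observations from the average of the last $n_1$. Round the result to an integer vector, and let $\hat\rho_b$ indicate whether it equals the jump $b$. The vector $\hat\rho$ is a function of $y$ and also of the block data. It equals $G\rho$ unless one of three events occurs:

- the block contains at least two reactions;
- a reaction falls within $n_1\Delta$ of an end of the block;
- a coordinate of the averaged noise difference has modulus at least $1/2$.

The first event contributes $O(\epsilon^2)$ to the mean square error, by Poisson moments. The other two have probability $O(\epsilon^2)$, the last because $\sigma^2/n_1\le\epsilon^2$. Thus $E|G\rho-\hat\rho|^2\le c\epsilon^2$.

There are at most $TV/\epsilon$ independent blocks. For continuous $\beta$, the statistic $V^{-1/2}\sum_j\beta(\tau_j)^\top(\hat\rho_j-E\hat\rho_j)$ therefore estimates $W_V(G^\top\beta)$ with mean square error $O(\epsilon)+o(1)$. By (1) and Lemma 2(a), we obtain (5) and admissibility with $Q=Q_G$, and we conclude as before. $\square$

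## Appendix D: Proof of Lemma 4

Throughout, $n_1=\lceil1/(V\Delta)\rceil$, so that $1\le Vn_1\Delta\le c$ and $\sigma^2/n_1\le c$.

**(a)** Let $r'$ be a copy of $r$ that is conditionally independent of it given $y$. Primes denote objects built from $r'$. A *meeting* is a time $n\Delta$ at which $Ar=Ar'$. The meetings cut $(0,T]$ into left-open intervals, called *excursions*.

*Step 1: a likely position in each window.* Partition time into windows of $2n_2$ intervals, where $n_2=\lceil\ell_0/(V\Delta)\rceil$ and $\ell_0\ge1$ is chosen below. Let $\mathcal H$ be the $\sigma$-field $\mathcal G$ of this partition. For a window with midpoint $t_0$, we construct from its observations a point $\hat X$ of the lattice $Cx(0)+A\mathbb Z^K$. Call the window *good* if
$$\mathbb P_\circ\{Cx(t_0)=\hat X\mid\mathcal H\}\ge c_0 .$$
We claim that this has probability at least $0.9$ for some $c_0>0$.

If $\sigma\le\sigma_0$, a small constant, take the lattice point nearest to the observation at $t_0$. It is correct with probability at least $0.95$. Markov's inequality proves the claim with $c_0=1/2$.

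If $\sigma>\sigma_0$, then $V\Delta\sigma^2\ge c$. Take the lattice point nearest to the average of the $n_1$ observations after $t_0$. Its mean square error is bounded independently of $\ell_0$. Hence there is an integer $m_0$, independent of $\ell_0$, such that with probability at least $0.97$
$$\hat X-Cx(t_0)=Av\quad\text{for some }v\in\{-m_0,\dots,m_0\}^K .$$
Let $\rho^-$ and $\rho^+$ be the counts in the two halves of the window. Choose $\ell_0$, and then $m_1$, so that all their entries lie in $[m_0,m_1]$ with probability at least $0.97$.

Let $\tilde y$ denote the recentred observations of the window. For each fixed $\varrho\in\mathcal R=\{0,\dots,m_0+m_1\}^{2K}$, Bayes' formula gives
$$E\big[-\log\mathbb P_\circ\{(\rho^-,\rho^+)=\varrho\mid\tilde y\}\big]=-\log\mathbb P_\circ\{(\rho^-,\rho^+)=\varrho\}+\mathrm{KL}(P_{\tilde y}\,\|\,P_{\tilde y|\varrho}).$$
The first term is bounded. Both laws in the second term are Gaussian mixtures, so convexity bounds it by $cn_2/\sigma^2\le c'$. By Markov's inequality, with probability at least $0.97$ every $\varrho\in\mathcal R$ has conditional probability at least some $c_0>0$.

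Suppose that all three events occur. Then the value $\varrho=(\rho^-+v,\rho^+-v)$ belongs to $\mathcal R$. It gives the actual increment of $Ar$ over the window, and it places the midpoint at $\hat X$. Conditioning also on that increment can only increase its probability. The window is therefore good, which proves the claim.

*Step 2: excursions are short.* The construction of $\hat X$ commutes with lattice translations. Goodness thus depends only on the data of the window and is independent across windows.

By Hoeffding's inequality, except with probability $2e^{-cm}$, each copy has at least $3m/4$ good windows among $m$ given ones. At least $m/2$ are then good for both. Given $\mathcal H\vee\mathcal H'$, the copies meet in such windows independently, each time with probability at least $c_0^2$. Consequently, the excursion $\Lambda$ containing any fixed time satisfies
$$\mathbb P\{V|\Lambda|\ge m\}\le c\,e^{-c'm}.$$

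Put $e(\Lambda)=W_V(\phi1_\Lambda)-W'_V(\phi1_\Lambda)$. Its modulus is at most $\|\phi\|_\infty V^{-1/2}$ times the number of reactions of the two copies in $\Lambda$. The number of reactions within $m/V$ of the fixed time has fourth moment at most $cm^4$. Cauchy–Schwarz gives
$$E\,e(\Lambda)^2\le\frac{c\|\phi\|^2_\infty}V\sum_{m\ge1}m^2\,\mathbb P\{V|\Lambda|\ge m-1\}^{1/2}\le\frac{c'\|\phi\|^2_\infty}V .$$

*Step 3: exchange.* Exchange the increments of $r$ and $r'$ on a family of excursions selected from the meeting set. This preserves the unordered pair $\{Ar(t),Ar'(t)\}$ at every time. It therefore preserves the meeting set and the product of the two observation likelihoods (indicators, if $\sigma=0$). It also preserves the law of two independent Poisson paths. Hence it preserves the law of $(r,r',y)$, while changing the sign of $e(\Lambda)$ on the exchanged excursions.

Mark the excursions that contain one of $\tau_1,\dots,\tau_p$. Exchanging the unmarked ones leaves the variables generating $\mathcal G\vee\mathcal G'$ unchanged. Thus
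$$E[W_V(\phi)|\mathcal G]-E[W_V'(\phi)|\mathcal G']=E\Big[\sum_{\Lambda\text{ marked}}e(\Lambda)\,\Big|\,\mathcal G\vee\mathcal G'\Big].$$
The left side has second moment $2\|E[W_V(\phi)|\mathcal G]-U_V(\phi)\|_2^2$. On the right, apply Jensen's inequality. Exchanging single excursions shows that the cross terms vanish. Step 2 bounds what remains by $c\|\phi\|_\infty^2p/V$. Any partitions with vanishing mesh and $p=o(V)$ are therefore admissible.

**(b)** Fix an interval $\mathcal T$ and an integer vector $u\in\ker A\setminus\ker G$.

*The profile differs from $Q_G$.* Use blocks of one interval if $\sigma\le1$, and of $n_1$ intervals otherwise. The block counts $\rho$ then have means of order one. Let $u^+$ and $u^-$ be the positive and negative parts of $u$. The events $\rho=u^+$ and $\rho=u^-$ each have probability at least $c$, and they give the same $A\rho$.

The two conditional laws of the block data are at total variation distance at most $1-c'$. For $\sigma\le1$ they coincide. For $\sigma>1$ the observations follow mixtures of Gaussians with covariance $\sigma^2I$, whose means are within $c\sqrt{n_1}=O(\sigma)$ of each other.

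Let $\phi=G^\top Gu$. The values of $\phi^\top\rho$ on the two events differ by $|Gu|^2\ge1$, so $E\,\mathrm{Var}(\phi^\top\rho|\mathcal G_j)\ge c$. The interval $\mathcal T$ contains at least $cV$ blocks, and $\mathcal G\supset\sigma(y)$. Hence $\int_{\mathcal T}\phi^\top(D-Q)\phi\,dt>0$, whereas $(D-Q_G)\phi=0$.

*The profile differs from $Q_A$.* Choose $\omega$ so that $\omega^\top b$ takes distinct nonzero values on the distinct nonzero jumps. Since $Gu\ne0$, the Vandermonde determinant gives a least $m\ge1$ with
$$\gamma=\sum_ku_k(\omega^\top b_k)^m\ne0 .$$
Use blocks of $2n_1$ intervals. Let $Z_j$ be the average of $\omega^\top y_n$ over the second half of block $j$, minus its average over the first half. The $Z_j$ are independent and have bounded moments.

Adding a reaction of type $k$ at time $t$ increases $Z_j$ by $\chi_j(t)\,\omega^\top b_k$. Here $\chi_j\ge0$ is supported on the block and $\int\chi_j\,dt=n_1\Delta$. The Mecke formula [14] and the minimality of $m$ give
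$$\mathrm{Cov}\big(Z_j^m,W_V(D^{-1}u)\big)=\sqrt V\sum_ku_k\int E\big[(Z_j+\chi_j\omega^\top b_k)^m-Z_j^m\big]dt=\sqrt V\gamma\int\chi_j^m\,dt .$$
By Jensen's inequality, the last integral is at least $2^{-m}$ times the block length.

Consider $V^{-1/2}\sum_jZ_j^m$, summed over the blocks inside $\mathcal T$. This function of $y$ has bounded variance, and its covariance with $W_V(1_{\mathcal T}D^{-1}u)$ stays away from zero. Hence $\int_{\mathcal T}u^\top D^{-1}QD^{-1}u\,dt>0$, whereas $Q_AD^{-1}u=0$.

**(c)** Revealing an intermediate position shows that $n\mathcal Q_n$ is subadditive. Fekete's lemma, applied to each quadratic form, gives the existence of $\lim_n\mathcal Q_n$.

Now use blocks of a fixed number $n$ of intervals. In the block containing $t$, the joint law of the interval counts converges in total variation to the homogeneous one with rates $a(t)$. Fourth moments are bounded, so truncating the predictors shows that minimum mean square errors converge too. Thus, for continuous $\phi$,
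$$\|E[W_V(\phi)|\mathcal G]\|_2^2\to\int\phi^\top\mathcal Q_n(a(t))\,\phi\,dt .$$
By (a), this limit differs from $\int\phi^\top Q\phi\,dt$ by at most $c/n$, for any subsequential profile $Q$. Letting $n\to\infty$ identifies $Q$. $\square$

## Appendix E: Proof of Theorem 1

Pass to a subsequence on which $\lambda$ converges in $[0,\infty]$. Lemmas 2–4 then give the first assertion.

*Convergence of the likelihoods.* Let the profile be $Q$. Under a law $\mathbb P$, take independent standard Brownian motions $Y,Y'$ and set
$$U(t)=\int_0^tQ^{1/2}dY,\qquad U'(t)=\int_0^t(D-Q)^{1/2}dY',\qquad W=U+U'.$$
Put $\bar L_V(h)=E[L_V(h)|y]$ and $\bar L(h)=E[L(h)|Y]$. For $f$ as in Lemma 1, let $\bar f(\cdot)=Ef(\cdot+U')$.

By the definition of a profile, the conditional finite-dimensional laws of $W_V-U_V$ converge in probability to those of $U'$, in the bounded Lipschitz metric. Hence $E[f(W_V)|y]-\bar f(U_V)\to0$ in $L^1$. It follows that
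$$\limsup E|\bar L_V(h)-\bar f(U_V)|\le\epsilon,\qquad E|\bar L(h)-\bar f(U)|\le\epsilon.\tag{8}$$
The finite-dimensional laws of $U_V$ converge to those of $U$. Therefore $\bar L_V(h)\Rightarrow\bar L(h)$, jointly for finitely many $h$.

The limits are positive and have mean one. By Le Cam's third lemma [20], under $\mathbb P_{\theta^*}$ the ratios $\bar L_V(h)/\bar L_V(0)$ converge jointly to $\bar L(h)/\bar L(0)$ under $\mathbb P^0$. Here $d\mathbb P^h=L(h)\,d\mathbb P$.

*The limit model.* By Girsanov's theorem, under $\mathbb P^h$,
$$dY=Q^{1/2}(h+FW)\,dt+dB,\qquad dW=D(h+FW)\,dt+Q^{1/2}dB+(D-Q)^{1/2}dB',$$
with independent standard Brownian motions $B,B'$. The Kalman–Bucy filter with correlated noises [16, Ch. 10] has the covariance $\Sigma$ of (3). Its mean satisfies
$$d\hat W_h=D(h+F\hat W_h)\,dt+(I+\Sigma F^\top)Q^{1/2}d\hat B_h,\qquad d\hat B_h=dY-Q^{1/2}(h+F\hat W_h)\,dt,$$
where $\hat B_h$ is a Brownian motion under $\mathbb P^h$. Subtraction gives $\hat W_h=\hat W_0+Rh$.

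In its own filtration, the drift of $Y$ under $\mathbb P^h$ thus exceeds its drift under $\mathbb P^0$ by the deterministic function $Q^{1/2}(I+FR)h$. Consequently
$$\log\frac{\bar L(h)}{\bar L(0)}=h^\top\zeta-\frac12h^\top\mathcal I[Q]h,\qquad\zeta=\int(I+FR)^\top Q^{1/2}d\hat B_0 .$$
Define $\zeta_{V,k}=\log(\bar L_V(e_k)/\bar L_V(0))+\frac12\mathcal I[Q]_{kk}$. Joint convergence gives the stated expansion.

*The case $C=I$.* Since $Q_S\le Q\le D$, we have $S(D-Q)=0$. So $SW=SU$ is a functional of the past of $Y$ that does not depend on $h$. Hence $F\hat W_h=FW$ for all $h$, which gives $FR=0$ in (2).

*The case of equality.* From (4),
$$\frac{L(h)}{L(0)}=\exp\Big(h^\top\!\int\Gamma\,dW-\frac12h^\top\mathcal I[D]h\Big),\qquad\Gamma(t)=I-\int_t^TDF\,ds .$$
Under $\mathbb P^0$ this ratio has second moment $\exp(h^\top\mathcal I[D]h)$. Its conditional expectation given $Y$ is $\bar L(h)/\bar L(0)$, with second moment $\exp(h^\top\mathcal I[Q]h)$.

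If the two matrices agree, then $\int\Gamma\,dW$ is a function of $Y$ under $\mathbb P^0$, and hence under the equivalent law $\mathbb P$. This forces $\int\Gamma(D-Q)\Gamma^\top dt=0$. Since $\Gamma$ is invertible near $T$, we obtain $Q=D$ there. $\square$

## Appendix F: Proof of Theorem 2

*Tests.* Stop the process when it leaves a small tube around $z_\theta$. Gronwall's lemma and the exponential inequality for compensated counting processes (see [3]) give
$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big\{\sup_t|x(t)/V-z_\theta(t)|\ge\epsilon\Big\}\le c\,e^{-c'V\epsilon^2}\tag{9}$$
for $\epsilon$ in any fixed bounded range.

Split $[0,T]$ into a fixed number of equal bins. Let $\bar y$ collect the bin averages of $y_n/V$, and let $\mu(\theta)$ collect those of $Cz_\theta(n\Delta)$. The noise in $\bar y$ is Gaussian with variance $o(1/V)$, so a bound of the form (9) also holds for $|\bar y-\mu(\theta)|$.

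By Gronwall's lemma, $z_\theta-z$ is Lipschitz in time with constant $c|\theta-\theta^*|$. With enough bins, A3 therefore gives $|\mu(\theta_h)-\mu(\theta^*)|\ge c_1|h|/\sqrt V$ for some $c_1>0$. Let
$$\mathcal A_B=\big\{|\bar y-\mu(\theta^*)|\le c_1B/(2\sqrt V)\big\}.$$
For large $V$, $|h|\ge B$ and $\theta_h\in\Theta$,
$$\mathbb P_{\theta^*}(\mathcal A_B^c)\le c\,e^{-c'B^2},\qquad\mathbb P_{\theta_h}(\mathcal A_B)\le c\,e^{-c'|h|^2}.\tag{10}$$

If $\mathcal Ih=0$, Theorem 1 shows that the laws of $y$ under $\theta_h$ and $\theta^*$ approach each other in total variation. For large $|h|$ this contradicts (10). Hence $\mathcal I$ is nonsingular.

*The posterior.* Expectations now refer to $\mathbb P_{\theta^*}$. Put
$$\Phi_V(h)=\frac{p(y|\theta_h)\,p(\theta_h)}{p(y|\theta^*)\,p(\theta^*)},\qquad\Psi_V(h)=\exp\Big(h^\top\zeta_V-\frac12h^\top\mathcal Ih\Big).$$
For fixed $h$, their difference tends to zero in probability. The likelihood ratio has mean at most one and a limit of mean one, so it is uniformly integrable. On $\{|\zeta_V|\le m\}$, the function $\Psi_V$ is bounded.

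It follows that $E[\,|\Phi_V(h)-\Psi_V(h)|\,;\,|\zeta_V|\le m]\to0$, boundedly in $h$. Fubini's theorem and tightness of $\zeta_V$ give $\int_{|h|\le B}|\Phi_V-\Psi_V|\,dh\to0$ in probability.

For the tails, (10) and the boundedness of the prior give
$$E\Big[1_{\mathcal A_B}\int_{|h|>B}(1+|h|^2)\Phi_V\,dh\Big]\le c\int_{|h|>B}(1+|h|^2)e^{-c'|h|^2}dh,$$
which tends to zero as $B\to\infty$. The corresponding tail of $\Psi_V$ is small by tightness of $\zeta_V$. Therefore $\int_{\mathbb R^K}(1+|h|^2)|\Phi_V-\Psi_V|\,dh\to0$ in probability.

Since $\int_{\mathbb R^K}\Psi_V\,dh\ge(2\pi)^{K/2}(\det\mathcal I)^{-1/2}$, normalization gives the Gaussian approximation. The last assertion follows from $V\cdot\mathrm{NMSE}=K^{-1}\int_{\mathbb R^K}|h|^2p(h|y)\,dh$. $\square$
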